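# THE STRONGLY EFFICIENT SOLUTION SETS OF CONVEX VECTOR EQUILIBRIUM PROBLEMS WITH THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector equilibrium problems on a convex body of $\mathbb R^n$ whose bifunction is continuous, vanishes on the diagonal, satisfies the triangle inequality, and is cone-convex in the second component. Their strongly efficient solution sets are known to be connected under an additional downward directedness assumption, and we determine what remains without it. First, a nonempty compact subset of the body is such a solution set if and only if every point outside the subset is the origin of a ray that misses it. Then, we realize all these sets by one explicit formula with values in $\mathbb R^{n+1}$, ordered by the second-order cone. Finally, for $n\ge2$, we prove that the dimension $n+1$ is optimal. We construct a solution set that cannot be realized with any pointed, closed, convex, and solid cone of dimension at most $n$, nor with any polyhedral cone.

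**Keywords.** Connectedness; Equilibrium problem; Semiconvex set; Strongly efficient solution; Triangle inequality.

## 1. Introduction

Vector equilibrium problems give a common format to vector optimization, vector variational inequalities, and related models; see [1]. The most demanding solution concept for them is strong efficiency, which requires all the values $f(x,z)$ at a solution $x$ to lie in the ordering cone. Existence results for such solutions can be found in [2, 3].

Most work on the structure of solution sets gives sufficient conditions for connectedness. Gong [4], Gong and Yao [5], and Han and Huang [6] used linear scalarization, while Xu and Zhang [7] used a nonlinear one. Hieu [8] studied disconnected Pareto solution sets of monotone vector variational inequalities. The work closest to ours is that of Anh et al. [9], who relied on the triangle inequality, a condition already used for existence results in [10]. They proved that a strongly efficient solution exists if $f(x,\cdot)$ is downward directed for *one* point $x$. They also proved that the solution set is connected if $f(x,\cdot)$ is downward directed and satisfies a generalized convexity condition for *every* point $x$.

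This leaves open what the solution sets look like between the two theorems. One might expect ordinary convexity to compensate for the missing directedness, since the solution set is convex when $f(x,z)=g(z)-g(x)$ with a cone-convex $g$. We show that it does not, and we describe exactly what happens. For continuous bifunctions that vanish on the diagonal, satisfy the triangle inequality, and are cone-convex in the second component, we prove the following.

- On a convex body of $\mathbb R^n$, the nonempty strongly efficient solution sets are exactly the nonempty compact subsets whose complement in $\mathbb R^n$ is a union of rays. The second-order cone of $\mathbb R^{n+1}$ suffices to obtain all of them (Theorem 3.1).
- With two criteria, every nonempty finite-dimensional compact metric space occurs up to homeomorphism, for a suitable $n$ (Proposition 3.1).
- For $n\ge2$, one solution set requires an image space of dimension at least $n+1$, whatever the ordering cone, and it cannot be obtained with finitely many criteria (Theorem 4.1).

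We also show that replacing the triangle inequality by the pseudo triangle inequalities of [9] allows every nonempty compact subset, even with full directedness (Proposition 3.2).

Sets whose complement is a union of rays are the 1-semiconvex sets studied by Zelinskii and his coauthors [11]. Our realization adapts the classical Fréchet–Kuratowski formula, which writes a distance as a maximum of differences of distances. The lower bound uses a Baire category argument and a Lipschitz version of the usual proof of the constant rank theorem. To our knowledge, neither the characterization nor the lower bound has appeared before.

## 2. Preliminaries

Throughout, $\mathbb Y$ is a normed space ordered by a pointed, closed, convex, and solid cone $\mathscr C$, and $y_1\preccurlyeq y_2$ means $y_2-y_1\in\mathscr C$. With $\mathscr C^*$ the dual cone, $y\in\mathscr C$ if and only if $\lambda(y)\ge0$ for all $\lambda\in\mathscr C^*$. If $\dim\mathbb Y<\infty$, then $\mathscr C^*$ spans $\mathbb Y^*$. The space $\mathbb R^n$ carries the Euclidean norm. A *convex body* is a compact convex set with nonempty interior.

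For a compact convex set $\mathscr X$ and $f:\mathscr X\times\mathscr X\to\mathbb Y$, the *strongly efficient solution set* is
$$\operatorname{SEff}(\mathscr X,f):=\{x\in\mathscr X: f(x,z)\in\mathscr C\ \text{ for all } z\in\mathscr X\}.$$

**Definition 2.1.** [9, 12] A mapping $g:\mathscr X\to\mathbb Y$ is said to be

(a) *$\mathscr C$-convex* if $g((1-t)z_1+tz_2)\preccurlyeq(1-t)g(z_1)+tg(z_2)$ for all $z_1,z_2\in\mathscr X$ and $t\in[0,1]$;

(b) *naturally quasi connected $\mathscr C$-convex* if any $z_1,z_2\in\mathscr X$ lie in a connected subset of $\mathscr X$, each point $z$ of which satisfies $g(z)\preccurlyeq(1-s)g(z_1)+sg(z_2)$ for some $s\in[0,1]$;

(c) *naturally quasi $\mathscr C$-convex* if the connected set in (b) can always be taken to be the segment $[z_1,z_2]$;

(d) *downward directed* if, for any $z_1,z_2\in\mathscr X$, some $z\in\mathscr X$ satisfies $g(z)\preccurlyeq g(z_1)$ and $g(z)\preccurlyeq g(z_2)$.

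Clearly, (a) implies (c), and (c) implies (b). We use the following assumptions.

- **(A1)** $f$ is continuous, and $f(x,x)=0$ for all $x\in\mathscr X$.
- **(A2)** $f(x,z)\preccurlyeq f(x,y)+f(y,z)$ for all $x,y,z\in\mathscr X$.
- **(A3)** $f(x,\cdot)$ is $\mathscr C$-convex for all $x\in\mathscr X$.

Under (A1), the set $\operatorname{SEff}(\mathscr X,f)$ is compact. In our setting, the results of [9] read as follows.

**Lemma 2.1.** [9, Theorems 4.3 and 4.4] *Assume* (A1) *and* (A2).

(a) *If $f(x,\cdot)$ is downward directed for some $x\in\mathscr X$, then $\operatorname{SEff}(\mathscr X,f)$ is nonempty.*

(b) *If $f(x,\cdot)$ is downward directed and naturally quasi connected $\mathscr C$-convex for all $x\in\mathscr X$, then $\operatorname{SEff}(\mathscr X,f)$ is connected.*

For $x\ne z$, we denote the ray from $x$ pointing away from $z$ by
$$\mathscr R(x,z):=\{x+t(x-z):t\ge0\}.$$

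**Definition 2.2.** [11] A set $\mathscr K\subset\mathbb R^n$ is *semiconvex* if every point of $\mathbb R^n\setminus\mathscr K$ is the origin of a ray disjoint from $\mathscr K$.

**Example 2.1.** For $n\geq2$, every compact subset of a hyperplane is semiconvex. A circle in $\mathbb R^2$ is not semiconvex, but it becomes so after the removal of any nonempty open arc.

We close this section with two standard facts. The first follows by applying the scalar results of [13, Sections 10, 24, and 25] to the convex functions $\lambda\circ P$, $\lambda\in\mathscr C^*$.

**Lemma 2.2.** *Let $\dim\mathbb Y<\infty$, and let $P:\mathbb R^n\to\mathbb Y$ be $\mathscr C$-convex. Then $P$ is locally Lipschitz and differentiable almost everywhere. If $P$ has derivative $A$ at $z$, then*

(a) *$P(z)+Au\preccurlyeq P(z+u)$ for all $u\in\mathbb R^n$;*

(b) *$P$ is strictly differentiable at $z$, that is, for every $\varepsilon>0$, the mapping $P-A$ is $\varepsilon$-Lipschitz near $z$.*

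**Lemma 2.3.** *Let $O\subset\mathbb R^n$ be open, and let $G:O\to\mathbb R^n$ be continuous with an invertible derivative at $z\in O$. Then*

(a) *$G(z)$ is an interior point of $G(O)$;*

(b) *if $G$ is strictly differentiable at $z$, it restricts to a bi-Lipschitz homeomorphism between open neighborhoods of $z$ and $G(z)$.*

*Proof.* For (a), we may assume that $z=G(z)=0$ and that the derivative is the identity. For small $r>0$ and $\|y\|\le r/2$, the mapping $u\mapsto u-G(u)+y$ sends the closed ball of radius $r$ into itself. Brouwer's theorem then gives $u$ with $G(u)=y$. Statement (b) is the inverse function theorem for strictly differentiable mappings [14, Chapter 1]. □

## 3. The Shape of Strongly Efficient Solution Sets

We first show that the failure of strong efficiency propagates along a ray.

**Lemma 3.1.** *Assume* (A1) *and* (A2)*, and let $f$ be naturally quasi $\mathscr C$-convex in the second component. If $f(x,z)\notin\mathscr C$, then*
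$$f(w,z)\notin\mathscr C\quad\text{for all } w\in\mathscr R(x,z)\cap\mathscr X.$$
*In particular, $\mathscr R(x,z)$ is disjoint from $\operatorname{SEff}(\mathscr X,f)$.*

*Proof.* Choose $\lambda\in\mathscr C^*$ such that $\varphi:=\lambda\circ f$ satisfies $\varphi(x,z)<0$. Since $x\in[w,z]$ and $f(w,w)=0$, there is $s\in[0,1]$ with $\varphi(w,x)\le s\varphi(w,z)$. By (A2),
$$\varphi(w,z)\le\varphi(w,x)+\varphi(x,z)<s\varphi(w,z).$$
Hence $\varphi(w,z)<0$. □

For the converse, let $\mathscr K$ be a nonempty compact subset of a Hilbert space $\mathbb X$. We order $\mathbb R\times\mathbb X$ by the second-order cone $\mathscr L:=\{(t,v):t\ge\|v\|\}$ and define
$$\rho_{\mathscr K}(x,z):=\max_{p\in\mathscr K}\big(\|z-p\|-\|x-p\|\big),\qquad f_{\mathscr K}(x,z):=\big(\rho_{\mathscr K}(x,z),\,z-x\big).$$

**Lemma 3.2.** *The bifunction $f_{\mathscr K}$ is Lipschitz and satisfies* (A1)–(A3) *with $\mathscr C=\mathscr L$. Moreover, $\rho_{\mathscr K}(x,z)\le\|z-x\|$, and, for $x\neq z$,*
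$$f_{\mathscr K}(x,z)\in\mathscr L\iff\rho_{\mathscr K}(x,z)=\|z-x\|\iff\mathscr R(x,z)\cap\mathscr K\ne\emptyset.\tag{3.1}$$

*Proof.* Each function $(x,z)\mapsto\|z-p\|-\|x-p\|$ is 1-Lipschitz in each variable, convex in $z$, and zero on the diagonal. It also satisfies the triangle inequality with equality. Hence $\rho_{\mathscr K}$ is Lipschitz and satisfies the scalar versions of (A1)–(A3). The component $z-x$ is affine and satisfies (A2) with equality. Since $\mathbb R_+\times\{0\}\subset\mathscr L$, the first assertion follows.

Next, $\|z-p\|-\|x-p\|\le\|z-x\|$, with equality exactly when $x\in[p,z]$. For $x\neq z$, this means $p\in\mathscr R(x,z)$. As the maximum over $\mathscr K$ is attained, (3.1) follows. □

**Theorem 3.1.** *Let $\mathscr X\subset\mathbb R^n$ be a convex body, and let $\mathscr K\subset\mathscr X$ be nonempty and compact. The following statements are equivalent.*

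(a) *$\mathscr K=\operatorname{SEff}(\mathscr X,f)$ for some $\mathbb Y$, $\mathscr C$, and $f$ satisfying* (A1)–(A3).

(b) *$\mathscr K=\operatorname{SEff}(\mathscr X,f)$ for some $\mathbb Y$, $\mathscr C$, and $f$ satisfying* (A1) *and* (A2)*, with $f$ naturally quasi $\mathscr C$-convex in the second component.*

(c) *$\mathscr K$ is semiconvex.*

(d) *$\mathscr K=\operatorname{SEff}(\mathscr X,f_{\mathscr K})$, where $\mathbb Y=\mathbb R^{n+1}$ and $\mathscr C=\mathscr L$.*

*Proof.* Lemma 3.2 gives (d)⇒(a), and (a)⇒(b) is clear.

(b)⇒(c). A point outside $\mathscr X$ is the origin of a ray that misses $\mathscr X$. For $x\in\mathscr X\setminus\mathscr K$, choose $z$ with $f(x,z)\notin\mathscr C$ and apply Lemma 3.1.

(c)⇒(d). By (3.1), every point of $\mathscr K$ is a solution. Let $x\in\mathscr X\setminus\mathscr K$. It suffices to find $z\in\mathscr X\setminus\{x\}$ such that $\mathscr R(x,z)$ misses $\mathscr K$. If $x\in\operatorname{int}\mathscr X$, take a ray $x-\mathbb R_+v$ that misses $\mathscr K$, and put $z=x+\varepsilon v$ with $\varepsilon>0$ small. If $x\in\operatorname{bd}\mathscr X$, any $z\in\operatorname{int}\mathscr X$ works, because $\mathscr R(x,z)\cap\mathscr X=\{x\}$. □

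**Remark 3.1.** (a) For $x\in\operatorname{SEff}(\mathscr X,f)$, the mapping $f(x,\cdot)$ has the least value $f(x,x)=0$ and is therefore downward directed. So the problems in Theorem 3.1 satisfy the hypothesis of Lemma 2.1(a). They also satisfy all hypotheses of Lemma 2.1(b), except possibly directedness at points that are not solutions.

(b) For $n\ge2$, the set $\mathbb R^n\setminus\mathscr X$ is connected. Hence, in Theorem 3.1, the *complement* of the solution set in $\mathbb R^n$ is always connected.

(c) The use of segments in (b) is essential. Let $n\ge2$, let $\mathscr X$ be the ball of radius $2$ about the origin, and put $g(z)=\big|\|z\|-1\big|$. Then $f(x,z)=g(z)-g(x)$ satisfies the hypotheses of Lemma 2.1(b). Its solution set is the unit sphere, which is not semiconvex.

In infinite dimensions, even the ray condition disappears.

**Corollary 3.1.** *Let $\mathscr X$ be an infinite-dimensional compact convex subset of a Hilbert space. Then $\operatorname{SEff}(\mathscr X,f_{\mathscr K})=\mathscr K$ for every nonempty compact set $\mathscr K\subset\mathscr X$.*

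*Proof.* By (3.1), all points of $\mathscr K$ are solutions. Suppose that $x\in\mathscr X\setminus\mathscr K$ is one too. By (3.1), the convex cone $T:=\mathbb R_+(\mathscr X-x)$ satisfies $T\subset\mathbb R_+(x-\mathscr K)\subset-T$. So $T$ is a subspace whose unit sphere lies in the compact set $\{(x-p)/\|x-p\|:p\in\mathscr K\}$. Hence $\dim T<\infty$, a contradiction. □

With one criterion, directedness is automatic and Lemma 2.1(b) applies. Two criteria already allow arbitrary finite-dimensional topology.

**Proposition 3.1.** *Let $n\ge2$, $\mathscr X=[-1,1]^n$, and $\mathscr C=\mathbb R^2_+$. Every nonempty compact set $\mathscr K\subset\mathscr X\cap\{x_n=0\}$ equals $\operatorname{SEff}(\mathscr X,f)$ for some $f$ satisfying* (A1)–(A3)*. Consequently, every nonempty finite-dimensional compact metric space is homeomorphic to such a solution set for some $n$.*

*Proof.* Put
$$f(x,z):=\big(|z_n|-|x_n|,\ \rho_{\mathscr K}(x,z)-(z_n-x_n)\big).$$
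Both components satisfy (A1)–(A3). If $x\in\mathscr K$, both are nonnegative, since $x_n=0$ and $\rho_{\mathscr K}(x,z)=\|z-x\|$. If $x_n\ne0$, the first component is negative at $z=0$. If $x_n=0$ and $x\notin\mathscr K$, take $z=x+e_n$. Then $\mathscr R(x,z)$ misses $\mathscr K$, so $\rho_{\mathscr K}(x,z)<1$ and the second component is negative.

The last assertion follows because a $d$-dimensional compact metric space embeds in $[-1,1]^{2d+1}$ [15, Chapter V]. □

One may instead try to keep directedness in Lemma 2.1(b) and relax (A2). In [9], $f$ is said to have the *$\mathscr C$-pseudo triangle inequality property* if, for all $x,y,z\in\mathscr X$,
$$f(y,z)\in-\mathscr C\ \Longrightarrow\ f(x,z)\in f(x,y)-\mathscr C.$$
The same condition with $\operatorname{int}\mathscr C$ in place of $\mathscr C$ is used there for weakly efficient solutions. Neither condition can replace (A2).

**Proposition 3.2.** *Let $\mathscr X$ be a compact convex subset of a normed space, let $\mathscr K\subset\mathscr X$ be nonempty and compact, and let $\mathscr C=\mathbb R^2_+$. There is a bifunction $f$ with $\operatorname{SEff}(\mathscr X,f)=\mathscr K$ that satisfies* (A1)*,* (A3)*, and both pseudo triangle inequalities, and for which every $f(x,\cdot)$ is downward directed.*

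*Proof.* Fix $p\in\mathscr K$. Put $\delta(x,z):=\|z-p\|-\|x-p\|$, $\mu(x):=\min\{1,d(x,\mathscr K)\}$, and
$$h(x,z):=\max\{\delta(x,z),\ \mu(x)\delta(x,z)\},\qquad f:=(0,h).$$
Conditions (A1) and (A3) are clear. The function $h(x,\cdot)$ is a nondecreasing function of $\|\cdot-p\|$, so $f(x,p)$ is the least value of $f(x,\cdot)$.

If $h(y,z)\le0$, then $\|z-p\|\le\|y-p\|$, and hence $h(x,z)\le h(x,y)$ for all $x$. This is the $\mathscr C$-pseudo triangle inequality. The $\operatorname{int}\mathscr C$ version holds vacuously. Finally, $h(x,\cdot)\ge0$ for $x\in\mathscr K$, whereas $h(x,p)<0$ for $x\notin\mathscr K$. □

## 4. A Sharp Lower Bound on the Dimension of the Image Space

Theorem 3.1 uses an image space of dimension $n+1$. We now show that this dimension cannot be reduced, even if the cone is chosen after the set.

**Theorem 4.1.** *Let $n\ge2$, and let $\mathscr X\subset\mathbb R^n$ be a convex body. There is a nonempty compact semiconvex set $\mathscr K\subset\mathscr X$ with the following property. If $f:\mathscr X\times\mathscr X\to\mathbb Y$ satisfies* (A1)–(A3) *and $\operatorname{SEff}(\mathscr X,f)=\mathscr K$, then*

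(a) *$\dim\mathbb Y\ge n+1$;*

(b) *$\mathscr C$ is not polyhedral.*

The set $\mathscr K$ will force the directional derivative of $f$ at some point to leave $\mathscr C$ on a dense set of directions in an open cone, but not on certain walls in that cone. The first lemma shows that this requires $n+1$ dimensions.

**Lemma 4.1.** *Let $n\ge2$ and $\dim\mathbb Y<\infty$. Let $P:\mathbb R^n\to\mathbb Y$ be positively homogeneous and $\mathscr C$-convex, and put $N:=\{v:P(v)\notin\mathscr C\}$. Let $\Gamma,\Gamma'\subset\mathbb R^n$ be nonempty open convex cones such that $\overline\Gamma$ is pointed and $\overline\Gamma\setminus\{0\}\subset\Gamma'$. Assume that*

(i) *$N\cap\Gamma'$ is dense in $\Gamma'$;*

(ii) *$N\cap\operatorname{bd}\Gamma=\emptyset$.*

*Then $\dim\mathbb Y\ge n+1$.*

*Proof.* The sets $N$ and $\Omega:=\Gamma'\setminus\overline\Gamma$ are open. We will use the following observation twice.

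(∗) *If a ray starts in $\Gamma$, avoids the origin, and is not contained in $\overline\Gamma$, then it contains an open interval of points of $\Omega$.*

Indeed, its last point in $\overline\Gamma$ is nonzero and so belongs to the open set $\Gamma'$.

**Step 1.** *The set $D:=\{v\in\Omega:P(z)\preccurlyeq P(v)\text{ for some }z\in\Gamma\}$ has empty interior.*

Suppose that $v\in D\cap N$, with $z$ as in the definition of $D$. Choose $\lambda\in\mathscr C^*$ with $\lambda P(v)<0$. Then $\lambda P(z)<0$, so the convex function $\lambda P$ is negative on $[z,v]$. This segment meets $\operatorname{bd}\Gamma$, contrary to (ii). Thus $D\cap N=\emptyset$, and (i) gives the claim.

**Step 2.** *If $P$ has derivative $A$ at a point $z\in\Gamma$, then $A$ is not surjective.*

Otherwise, $U:=A^{-1}(\operatorname{int}\mathscr C)$ is a nonempty open cone. For $u\in U$, Lemma 2.2(a) and sublinearity give
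$$P(z)\preccurlyeq P(z)+Au\preccurlyeq P(z+u)\preccurlyeq P(z)+P(u).\tag{4.1}$$
Hence $Au\preccurlyeq P(u)$, and so $P(u)\in\operatorname{int}\mathscr C$. A neighborhood of $u$ therefore misses $N$, and (i) yields $u\notin\overline\Gamma$.

Choose $u\in U$ not parallel to $z$. The ray $z+\mathbb R_+u$ avoids the origin. It is not contained in $\overline\Gamma$, since otherwise $u=\lim_{t\to\infty}(z+tu)/t\in\overline\Gamma$. By (∗), the open set $(z+U)\cap\Omega$ is nonempty. By (4.1), it is contained in $D$, contrary to Step 1.

Now let $r$ be the largest rank of the derivative of $P$ at the points of $\Gamma\cap N$ where it exists. Let this rank be attained at $z_0$, with derivative $A$. By Step 2, $r<\dim\mathbb Y$. It remains to prove that $r=n$, so suppose that $r<n$.

**Step 3.** *There are a nonempty open set $O\subset\Gamma\cap N$ and a Lipschitz mapping $\tau:O\to\Gamma$ such that*
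$$\tau(z)\ne z\quad\text{and}\quad P(\tau(z))=P(z)\qquad\text{for all }z\in O.\tag{4.2}$$

Choose linear projections $\pi:\mathbb Y\to\operatorname{range}A$ and $q:\mathbb R^n\to\ker A$. The mapping $\Theta:=(\pi P,q)$ is strictly differentiable at $z_0$, with invertible derivative $(A,q)$. By Lemma 2.3(b), it is a bi-Lipschitz homeomorphism from a neighborhood of $z_0$ in $\Gamma\cap N$ onto a product $B_1\times B_2$ of open balls in $\operatorname{range}A$ and $\ker A$.

The mapping $\Psi:=P\circ\Theta^{-1}$ is Lipschitz and satisfies $\pi\Psi(\xi,\eta)=\xi$. We use Rademacher's theorem and the fact that bi-Lipschitz mappings preserve null sets. They show that, for almost every $(\xi,\eta)$, the mapping $\Theta^{-1}$ is differentiable at $(\xi,\eta)$ and $P$ is differentiable at $\Theta^{-1}(\xi,\eta)$.

At such a point, the derivative $\Psi'$ has rank at most $r$, while $\pi$ maps its range onto the $r$-dimensional space $\operatorname{range}A$. Hence $\pi$ is injective on the range of $\Psi'$. Since $\pi\,\partial_\eta\Psi=0$, we obtain $\partial_\eta\Psi=0$ almost everywhere. As $\Psi$ is Lipschitz, it does not depend on $\eta$.

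Because $r<n$, we can fix a small nonzero $\eta_0\in\ker A$. Then
$$\tau(z):=\Theta^{-1}\big(\Theta(z)+(0,\eta_0)\big)$$
is defined on a neighborhood $O$ of $z_0$ and satisfies (4.2).

**Step 4.** *The mapping $\tau$ contradicts Step 1.*

For $t\in\mathbb R$ and $z\in O$, put $G_t(z):=z+t(\tau(z)-z)$. If $t\notin[0,1]$, one of the points $z,\tau(z)$ lies strictly between the other one and $G_t(z)$. Convexity and (4.2) give $P(z)\preccurlyeq(1-s)P(z)+sP(G_t(z))$ for some $s\in(0,1)$. Therefore,
$$P(z)\preccurlyeq P(G_t(z))\qquad\text{for all }z\in O,\ t\notin[0,1].\tag{4.3}$$

Fix $z_1\in O$ at which $\tau$ is differentiable. The line through $z_1$ and $\tau(z_1)$ avoids the origin. Otherwise, $\tau(z_1)=cz_1$ with $0<c\ne1$, and (4.2) would give $P(z_1)=0$, although $z_1\in N$. This line is not contained in the pointed cone $\overline\Gamma$. By (∗), there is an open interval $I$ such that $G_t(z_1)\in\Omega$ for all $t\in I$. Since $[z_1,\tau(z_1)]\subset\Gamma$, the interval $I$ is disjoint from $[0,1]$.

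The determinant of $G_t'(z_1)$ is a polynomial in $t$ that equals $1$ at $t=0$. Choose $t\in I$ that is not one of its roots. By Lemma 2.3(a), $G_t(O)\cap\Omega$ has nonempty interior. By (4.3), this set is contained in $D$, contrary to Step 1.

Thus $r=n$, and $\dim\mathbb Y\ge n+1$. □

We now construct the set. Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$, and call the last coordinate the *height*. Let $\mathscr B$ be the closed ball of radius $10$ about the origin, and put
$$J:=\{1\}\cup\{1+2^{-i}:i\ge1\},\qquad\mathscr S:=\{(c,1):\|c\|\in J\},\qquad\mathscr P:=\{(c,-2):\|c\|\le7\}.$$
We consider the lines
$$\ell(a,b):=\{(a+tb,-t):t\in\mathbb R\},\qquad(a,b)\in\Lambda:=\{(a,b):\|a\|<1,\ \|b\|<3\}.$$
Each of them meets $\mathscr P$, and $\ell(a,b)$ meets $\mathscr S$ exactly when $\|a-b\|\in J$.

**Lemma 4.2.** *There is a compact semiconvex set $\mathscr K$ with $\mathscr S\subset\mathscr K\subset\mathscr B$ and the following property. For every nonempty open set $V\subset\Lambda$, there is a point $x\in\mathscr B\setminus\mathscr K$ of negative height such that every ray from $x$ that misses $\mathscr K$ points upward and lies on a line $\ell(a,b)$ with $(a,b)\in V$.*

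*Proof.* Let $V_1,V_2,\dots$ be a base of nonempty open subsets of $\Lambda$, and let $H$ be the set of points of $\operatorname{int}\mathscr B$ of negative height. We construct compact sets $F_0:=\mathscr S\cup\mathscr P\subset F_1\subset\cdots$ and open sets $T_1,T_2,\dots$ such that
$$F_j\setminus\mathscr S\subset H,\qquad F_j\cap\overline{T_i}=\emptyset\quad\text{for }i\le j.\tag{4.4}$$

Suppose that the construction has been carried out up to $j-1$. Choose $(a,b)\in V_j$ with $\|a-b\|\notin J$. The line $\ell(a,b)$ misses $\mathscr S$ and meets $\mathscr P$. So its highest point in $F_{j-1}$ belongs to the open set
$$H_j:=H\setminus\bigcup_{i<j}\overline{T_i}.$$
Take $x_j\in\ell(a,b)\cap H_j$ slightly above this point, and a sphere $\Sigma_j\subset H_j$ of positive radius centered at $x_j$. The upward ray $L_j\subset\ell(a,b)$ from $x_j$ has positive distance from $F_{j-1}$.

As $\varepsilon\downarrow0$, the sets $\{y\in\Sigma_j:d(y,L_j)<2\varepsilon\}$ shrink to the single point of $\Sigma_j\cap L_j$. Hence we can choose $\varepsilon_j>0$, smaller than the distance between $L_j$ and $F_{j-1}$, with the following property. Every ray from $x_j$ through a point $y\in\Sigma_j$ with $d(y,L_j)<2\varepsilon_j$ points upward and lies on a line with parameters in $V_j$. Put
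$$T_j:=\{y:d(y,L_j)<\varepsilon_j\},\qquad F_j:=F_{j-1}\cup\{y\in\Sigma_j:d(y,L_j)\ge2\varepsilon_j\}.$$
Then (4.4) holds for $j$.

Define $\mathscr K:=\mathscr B\setminus\bigcup_jT_j$. This set is compact. It contains every $F_j$, by (4.4) and because the sets $F_j$ increase. It is semiconvex: a point outside $\mathscr B$ is the origin of a ray that misses $\mathscr B$, and a point of $T_j$ is the origin of a ray in $T_j$ parallel to $L_j$.

Finally, $x_j\in T_j$, so $x_j\notin\mathscr K$. A ray from $x_j$ that misses $\mathscr K$ crosses $\Sigma_j$ at a point $y\notin F_j$, and so $d(y,L_j)<2\varepsilon_j$. Therefore $x_j$ has the required property whenever $V_j\subset V$. □

*Proof of Theorem 4.1.* After a translation and a dilation, we may assume that $\mathscr B\subset\mathscr X$. Take $\mathscr K$ from Lemma 4.2, and let $f$ satisfy (A1)–(A3) with $\operatorname{SEff}(\mathscr X,f)=\mathscr K$. We may assume that $\dim\mathbb Y<\infty$, since a pointed cone defined by finitely many linear inequalities exists only in finite dimensions. Write $w_a:=(a,0)$ and $v_b:=(b,-1)$, so that $\ell(a,b)=w_a+\mathbb Rv_b$.

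**Step 1.** *Directional derivatives.*

Let $\|a\|<1$. For $\lambda\in\mathscr C^*$, the function $\lambda f(w_a,\cdot)$ is convex and vanishes at $w_a\in\operatorname{int}\mathscr X$. Hence $\lambda f(w_a,w_a+tv)/t$ is nondecreasing in $t>0$ and has a finite limit as $t\downarrow0$. Since $\mathscr C^*$ spans $\mathbb Y^*$, the limit
$$P_a(v):=\lim_{t\downarrow0}\frac{f(w_a,w_a+tv)}t$$
exists for all $v\in\mathbb R^n$. The mapping $P_a$ is positively homogeneous and $\mathscr C$-convex. Monotonicity of the quotients also gives
$$P_a(v)\notin\mathscr C\iff f(w_a,w_a+tv)\notin\mathscr C\ \text{ for some }t>0\text{ with }w_a+tv\in\mathscr X.\tag{4.5}$$
In this case, every smaller $t>0$ works as well.

**Step 2.** *The set $\mathscr N:=\{(a,b)\in\Lambda:P_a(v_b)\notin\mathscr C\}$ is open and dense in $\Lambda$.*

Openness follows from (4.5), with $t$ small, and the continuity of $f$. For density, let $V\subset\Lambda$ be nonempty and open, and take $x$ from Lemma 4.2. Since $x\in\mathscr X\setminus\mathscr K$, there is $z\in\mathscr X$ with $f(x,z)\notin\mathscr C$. By Lemma 3.1, $\mathscr R(x,z)$ misses $\mathscr K$. So this ray points upward and lies on some $\ell(a,b)$ with $(a,b)\in V$.

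As $x$ has negative height, $w_a\in\mathscr R(x,z)$ and $z=w_a+tv_b$ for some $t>0$. Lemma 3.1 gives $f(w_a,z)\notin\mathscr C$. By (4.5), $(a,b)\in\mathscr N\cap V$.

**Step 3.** *Choice of a base point.*

Let $W$ run through a countable base of nonempty open subsets of $\{\|b\|<3\}$. By Step 2, each set
$$\{a:(a,b)\in\mathscr N\text{ for some }b\in W\}$$
is open and dense in $\{\|a\|<1\}$. By Baire's theorem, some $a$ belongs to all of them. Fix this $a$ and put $P:=P_a$. Then
$$M:=\{b:\|b\|<3,\ P(v_b)\notin\mathscr C\}\quad\text{is dense in }\{\|b\|<3\}.\tag{4.6}$$
Moreover,
$$\|b-a\|\notin J\quad\text{for all }b\in M.\tag{4.7}$$
Indeed, if $b\in M$, then (4.5) and Lemma 3.1 show that the ray $w_a-\mathbb R_+v_b$ misses $\mathscr K$. In particular, $w_a-v_b=(a-b,1)\notin\mathscr S$.

**Step 4.** *Conclusion.*

Put
$$\Gamma:=\{tv_b:t>0,\ \|b-a\|<1\},\qquad\Gamma':=\{tv_b:t>0,\ \|b\|<3\}.$$
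The cone $\overline\Gamma$ is pointed, and $\overline\Gamma\setminus\{0\}\subset\Gamma'$. By homogeneity, (4.6) gives assumption (i) of Lemma 4.1. Since $1\in J$ and $P(0)=0$, (4.7) gives assumption (ii). Hence $\dim\mathbb Y\ge n+1$, which proves (a).

Suppose now that $\mathscr C=\{y:\lambda_k(y)\ge0,\ k=1,\dots,m\}$. Then $M$ is the union of the $m$ convex sets $\{b:\|b\|<3,\ \lambda_kP(v_b)<0\}$. By (4.7), the function $b\mapsto\|b-a\|$ maps each of them into a single component of $\mathbb R\setminus J$. By (4.6), however, the image of $M$ meets each of the infinitely many components $(1+2^{-i-1},1+2^{-i})$, $i\geq1$. This contradiction proves (b). □

Combining Theorems 3.1 and 4.1, we obtain the exact dimension.

**Corollary 4.1.** *Let $n\ge2$, and let $\mathscr X\subset\mathbb R^n$ be a convex body. The least $m$ such that every nonempty strongly efficient solution set on $\mathscr X$ arising under* (A1)–(A3) *also arises under* (A1)–(A3) *with $\dim\mathbb Y\le m$ is $m=n+1$.*

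**Remark 4.1.** The cone in Theorem 4.1 need not be smooth or strictly convex, and $f$ need not be differentiable. The proof does use (A3) in full, through the directional derivatives and Lemma 2.2. We do not know whether the bound $n+1$ persists for bifunctions that are only naturally quasi $\mathscr C$-convex in the second component.

## References

[1] G. Kassay, V. Rădulescu, Equilibrium Problems and Applications, Academic Press, London, 2018.

[2] Q.H. Ansari, A.P. Farajzadeh, S. Schaible, Existence of solutions of strong vector equilibrium problems, Taiwanese J. Math. 16 (2012), 165-178.

[3] A. Uderzo, Some enhanced existence results for strong vector equilibrium problems, arXiv:2205.05010, 2022.

[4] X.H. Gong, Efficiency and Henig efficiency for vector equilibrium problems, J. Optim. Theory Appl. 108 (2001), 139-154.

[5] X.H. Gong, J.C. Yao, Connectedness of the set of efficient solutions for generalized systems, J. Optim. Theory Appl. 138 (2008), 189-196.

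[6] Y. Han, N.J. Huang, Existence and connectedness of solutions for generalized vector quasi-equilibrium problems, J. Optim. Theory Appl. 179 (2018), 65-85.

[7] Y. Xu, P. Zhang, Connectedness of solution sets of strong vector equilibrium problems with an application, J. Optim. Theory Appl. 178 (2018), 131-152.

[8] V.T. Hieu, Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078, 2018.

[9] L.Q. Anh, N.T. Anh, P.T. Duoc, L.T.V. Khanh, P.T.A. Thu, The connectedness of weakly and strongly efficient solution sets of nonconvex vector equilibrium problems, Appl. Set-Valued Anal. Optim. 4 (2022), 109-127.

[10] M. Bianchi, G. Kassay, R. Pini, Ekeland's principle for vector equilibrium problems, Nonlinear Anal. 66 (2007), 1454-1464.

[11] Yu.B. Zelinskii, I.Yu. Vygovskaya, M.V. Stefanchuk, Generalized convex sets and the problem of shadow, Ukrainian Math. J. 67 (2016), 1874-1883.

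[12] T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, J. Optim. Theory Appl. 81 (1994), 355-377.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

[14] A.L. Dontchev, R.T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed., Springer, New York, 2014.

[15] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, Princeton, NJ, 1941.
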